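# Budget-Optimal Task Allocation for Arbitrary Crowds

Claude

*Autonomous unpublished manuscript*

## Abstract

A taskmaster buys answers to binary tasks from anonymous workers, each of whom answers at most $r$ tasks and never returns. Karger, Oh and Shah showed that $O\big((1/q+1/(rq^2))\log(1/\varepsilon)\big)$ answers per task suffice for error $\varepsilon$, where $q$ measures the quality of the crowd. They also concluded that adaptive allocation gains little. Their workers err independently, and at the same rate on every task.

We determine the budget without that assumption. Errors may be correlated, may depend on the task and on the rest of the batch, and may be deliberate. The taskmaster knows only a convex set $\mathcal P$ that contains the law of the errors on every batch. She may verify a number of labels that does not grow with the number of tasks.

For every $\mathcal P$ that permits learning at all, the optimal adaptive budget is $(1/D(\mathcal P)+o(1))\log(1/\varepsilon)$, for an explicit constant $D(\mathcal P)$. The optimal non-adaptive budget is $\varepsilon^{-k(\mathcal P)}$ up to a logarithmic factor, for an explicit integer $k(\mathcal P)$. We also extend $q$ to arbitrary crowds and give a simple adaptive algorithm that attains the Karger–Oh–Shah budget. So their budget survives the removal of their model, but adaptivity then gives an exponential saving, even though no worker is ever reused.

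## 1 Introduction

**Background.** Answers bought on a crowdsourcing platform are unreliable, so each task has to be asked several times. Karger, Oh and Shah [KOS] asked how few repetitions are enough when workers are fleeting and take only small batches. In their model a worker has a hidden reliability $p$ and answers each task correctly with probability $p$, independently. The budget is governed by $q=\mathbb E(2p-1)^2$. For batches of size about $1/q$ or more, a random allocation fixed in advance is minimax optimal up to a constant, even among adaptive schemes.

The first open problem in [KOS] is to go beyond this model. Real workers are biased, share misconceptions, and sometimes cheat. The basic difficulty is that a worker's record on typical tasks then says nothing about a rare task that misleads most of the crowd. A short batch seldom contains two such tasks, and the worker is gone before we can learn more. We ask what a reliable label costs in this situation.

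**Setup.** There are $m$ tasks with unknown labels $t\in\{\pm1\}^m$. A *batch* is a set $T$ of at most $r$ tasks. A *crowd* specifies, for every batch $T$, an arbitrary joint law for the answers $(A_i)_{i\in T}\in\{\pm1\}^T$. Each submitted batch goes to a new worker, whose answers are an independent draw from that law, and costs $|T|$. We write $Z_i=A_it_i$, so that $Z_i=1$ means a correct answer. If a scheme lists a task twice in a batch, the task is asked once and the answer is copied.

A *promise* is a nonempty, closed, convex set $\mathcal P$ of laws on $\{\pm1\}^r$ that is closed under permuting coordinates. A crowd *keeps* the promise if, for every batch $T$, the law of $(Z_i)_{i\in T}$ is a member of $\mathcal P$, or a marginal of a member when $|T|<r$. The laws of different batches need not be related. We use two running examples.

* *Quality $q$.* The promise $\mathcal P_q$ says that
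$$\mathbb E\Big(\sum_i\nu_iZ_i\Big)^2\ge q\tag{1}$$
for every probability vector $\nu$ on the batch. Equivalently, there is a hidden worker weight $w$ with $\mathbb Ew^2\le1$ and $\mathbb E[wZ_i]\ge\sqrt q$ for each task in the batch. (One direction is Cauchy–Schwarz. For the other, normalize the point of least norm in the convex hull of the $Z_i$.) So (1) says only that some weighted vote has margin $\sqrt q$.

* *Honest fraction.* The promise $\mathcal H_{\alpha,p}$ says that a fraction $\alpha>0$ of the workers answer independently with accuracy $p\in(1/2,1)$. The others may do anything.

A crowd is *consistent* if the laws of all batches are marginals of one law on $\{\pm1\}^m$. Its workers hold arbitrary opinions, but the opinions do not depend on the batch. Let $\mathcal C_q$ be the class of consistent crowds that satisfy (1) for every probability vector on $[m]$. A crowd from the model of [KOS] lies in $\mathcal C_q$ with the same $q$, as the weight $w=(2p-1)/\sqrt q$ shows.

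These classes need some link to the truth, since (1) is unchanged when all labels are negated. We therefore let the taskmaster *verify* a bounded number of labels. When the truth is the majority opinion of the crowd, verification can be replaced by polling (Section 2.6).

A scheme is *non-adaptive* if it fixes all its batches before observing anything. Its *error* is $\frac1m\sum_i\mathbb P(\hat t_i\ne t_i)$, and its *budget* is the expected number of answers divided by $m$. For a class of crowds, $L_{\rm ad}(\varepsilon)$ is the infimum of the budgets with which, for all large $m$, some scheme has error at most $\varepsilon$ for every $t$ and every crowd in the class. The expected number of verifications must stay bounded as $m\to\infty$. We define $L_{\rm na}(\varepsilon)$ in the same way for non-adaptive schemes. Logarithms are natural.

**Prior work.** The model of [KOS] is a case of the Dawid–Skene model [DS]. For such models the exact error exponent [GLZ] and conditions for the optimality of belief propagation [OOSY] are known. Richer models allow task difficulty [KO], monotone structure [SBW], or worker specialization [KLC]. All of them keep answers independent given latent parameters.

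Adaptivity is known to help in some cases. It helps for crowds containing perfect workers when batches grow with $m$ [KOS, Lemma 2.9]. In the model of Khetan and Oh [KO] it saves a factor given by the spread of task difficulties, with both budgets remaining logarithmic in $1/\varepsilon$.

A second line of work lets part of the crowd be adversarial and uses a few verified labels. In [SVC] the load on a worker grows polynomially in $1/\varepsilon$. Meister and Valiant [MV] showed that, with an honest fraction, recovery from batches of size $r$ is possible when $\alpha(2p)^r>1$. Awasthi, Blum, Haghtalab and Mansour [ABHM] studied PAC learning when an $\alpha$ fraction of the labelers are perfect, with load $O(1/\alpha)$. Zeng and Shen [ZS] allowed the good labelers to be noisy. The idea of screening workers on verified tasks that the crowd finds hard appears in [ABHM], and we build on it. We know of no earlier work that determines the budget for general promises, or that separates logarithmic from polynomial budgets by adaptivity in this setting.

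**Contributions.** The table summarizes our results, with $\Lambda=\log(1/\varepsilon)$. In the last two rows, the non-adaptive entries hold up to a factor $\Lambda$ and constants depending on the promise.

| Crowds | Adaptive budget | Non-adaptive budget |
|---|---|---|
| Model of [KOS] (known) | $O\big((\frac1q+\frac1{rq^2})\Lambda\big)$ | $O\big((\frac1q+\frac1{rq^2})\Lambda\big)$ |
| $\mathcal C_q$, any $r\ge2$ | $\Theta\big((\frac1q+\frac1{rq^2})\Lambda\big)$ | $\Theta\big((\frac1q+\frac1{\varepsilon rq^2})\Lambda\big)$ |
| $\mathcal P_q$, $r\ge6/q$ | $\Theta(\Lambda/q)$ | $\varepsilon^{-(\lfloor1/q\rfloor-1)}$ |
| Any $\mathcal P$ with $k(\mathcal P)<r$ | $(1/D(\mathcal P)+o(1))\Lambda$ | $\varepsilon^{-k(\mathcal P)}$ |

When $k(\mathcal P)=r$ nothing can be learned, so the classification covers every promise. In the adaptive results the batch size does not have to grow as $\varepsilon\to0$.

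## 2 Main results

We first give the algorithm and a finite-sample guarantee. We then state the fundamental limits under the two scenarios.

### 2.1 Algorithm

The algorithm keeps a score $x_i$ for each task and works in rounds. Each round has an *exam* of $g$ verified tasks, drawn preferentially from those whose scores are doing badly. Each worker's answers are weighted by her grade on the exam.

> **Exam algorithm.** Input: integers $\ell$, $N$ and $1\le g<r$, and reals $\lambda,c,\eta>0$.
>
> 1. Set $x_i=0$ for all $i$.
> 2. For $j=0,\dots,\ell-1$:
>    * Draw $N$ independent uniform tasks and verify them. Keep each draw $i$ with probability
>    $$\omega_i=\frac{\eta e^{cj-t_ix_i}}{1+\eta e^{cj-t_ix_i}}.\tag{2}$$
>    If fewer than $g$ are kept, skip the round. Otherwise the first $g$ kept draws $e_1,\dots,e_g$ form the exam.
>    * Split the $m$ tasks at random into groups of size $r-g$. Any remainder sits out this round. Give each group, together with the exam, to a new worker.
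>    * Compute that worker's grade $S=\sum_{a=1}^gA_{e_a}t_{e_a}$. For each $i$ in her group, add $A_i\operatorname{asinh}(\lambda S)$ to $x_i$.
> 3. Output $\hat t_i=\operatorname{sign}(x_i)$.

The weight (2) is evaluated only on verified tasks. The running time is linear in the number of answers and verifications.

### 2.2 Performance guarantee

**Theorem 2.1.** *Put $q'=q$ for a crowd in $\mathcal C_q$, and $q'=q-(1-q)/g$ for a crowd that keeps $\mathcal P_q$. Suppose $q'>0$, and set*
$$\lambda=\frac{q'}{1+(g-1)q'},\qquad c=\frac{g\,q'^2}{2(1+(g-1)q')},\qquad\eta=e^{-c\ell}.$$
*The exam algorithm uses at most $\ell r/(r-g)$ answers per task and $\ell N$ verifications, and*
$$\frac1m\sum_{i=1}^m\mathbb P(\hat t_i\ne t_i)\le\frac32e^{-c\ell}+\frac{2c\ell g}{N}+\frac{5\ell r^2}{m}.$$

**Corollary 2.2.** *Let $\varepsilon\le1/2$. For error $\varepsilon$, it suffices to buy*

* *$14\big(\frac1q+\frac1{rq^2}\big)\log\frac3\varepsilon$ answers per task for $\mathcal C_q$, for any $r\ge2$;*
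* *$\frac{18}q\log\frac3\varepsilon$ answers per task for $\mathcal P_q$, for any $r\ge6/q$.*

*The number of verifications and the required number of tasks are polynomial in $r$, $1/q$ and $1/\varepsilon$.*

*Proof.* Take $g=\lfloor r/2\rfloor\ge r/3$, $\ell=\lceil c^{-1}\log(3/\varepsilon)\rceil$, $N=\lceil8c\ell g/\varepsilon\rceil$ and $m\ge20\ell r^2/\varepsilon$. The error is at most $\varepsilon$ and the budget is at most $2\ell$. We have $1/c\le2/q'+2/(gq'^2)$, which gives the first claim. For the second, $g\ge2/q$ gives $q'\ge q/2$ and hence $1/c\le8/q$. ∎

The first bound has the same order as [KOS, Corollary 2.4]. Here it holds with no independence between errors and no similarity between tasks.

### 2.3 Fundamental limit under the non-adaptive scenario

Let $k(\mathcal P)$ be the largest $j\in\{0,\dots,r\}$ such that some law in $\mathcal P$ is invariant under negating each of its first $j$ coordinates. It is the largest number of answers in a batch that can be pure noise without breaking the promise.

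**Theorem 2.3.** *Let $k=k(\mathcal P)$ and $\varepsilon\le1/100$. If $k=r$, then $L_{\rm ad}(\varepsilon)=L_{\rm na}(\varepsilon)=\infty$. If $k<r$, then*
$$L_{\rm na}(\varepsilon)\le C_{\mathcal P}\,\varepsilon^{-k}\log(1/\varepsilon)$$
*for a constant $C_{\mathcal P}$. If $1\le k<r$, then also*
$$L_{\rm na}(\varepsilon)\ge\frac{(6\varepsilon)^{-k}}{2\binom{r-1}{k}}.$$

We can compute $k$ in the examples.

* For $\mathcal P_q$, the uniform law satisfies (1) exactly when $rq\le1$, and then $k=r$. Suppose $rq>1$. If $j<r$ coordinates are noise, take $\nu$ uniform on them and on one further coordinate. Then (1) gives $1/(j+1)\ge q$. Conversely, if all other coordinates equal $1$, the left side of (1) is always at least $1/(j+1)$. Hence $k=\lfloor1/q\rfloor-1$, and learning is possible exactly when $rq>1$.

* For $\mathcal H_{\alpha,p}$, a set of $j$ noise coordinates is all correct with probability $2^{-j}$, which must be at least $\alpha p^j$. Conversely, if $2^{-j}\ge\alpha p^j$, the product of $j$ fair coins and $r-j$ honest answers dominates $\alpha$ times the honest law, and so keeps the promise. Hence $k=\max\{j\le r:\alpha(2p)^j\le1\}$. The condition $k<r$ is the one found in [MV].

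* For $r\ge2$, the crowds of [KOS] keep the promise that $\mathbb E[Z_aZ_b]\ge q$ for all $a\ne b$. This promise has $k=0$, which explains why a fixed allocation achieves a logarithmic budget there.

The polynomial cost does not require workers who react to the batch. For consistent crowds we determine both budgets up to universal constants.

**Theorem 2.4.** *For the class $\mathcal C_q$, with $r\ge2$ and $q,\varepsilon\le1/100$,*
$$L_{\rm ad}(\varepsilon)=\Theta\Big(\Big(\frac1q+\frac1{rq^2}\Big)\log\frac1\varepsilon\Big),\qquad L_{\rm na}(\varepsilon)=\Theta\Big(\Big(\frac1q+\frac1{\varepsilon rq^2}\Big)\log\frac1\varepsilon\Big).$$

Giving up adaptivity thus replaces $r$ by $\varepsilon r$. Since crowds in $\mathcal C_q$ keep $\mathcal P_q$, both parts of Corollary 2.2 are order-optimal.

### 2.4 Fundamental limit under the adaptive scenario

Suppose each task has an apparent label $\tau_i$, and call the task a *trap* if $\tau_i\ne t_i$. Consider the pattern $Y=(A_i\tau_i)_i$ on a batch whose traps occupy the first $g$ positions. A *chain* describes the law of $Y$ for each $g$. Formally, it is a tuple $(Q_0,\dots,Q_r)$ of laws on $\{\pm1\}^r$ such that

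* $Q_g$ is invariant under the permutations that preserve $\{1,\dots,g\}$, and
* negating the first $g$ coordinates turns $Q_g$ into a member of $\mathcal P$.

Define
$$D(\mathcal P)=\min_{\text{chains}}\ \max_{0\le g<r}\ \Big(1-\frac gr\Big)\,\mathrm{KL}(Q_g\,\|\,Q_{g+1})\ \in[0,\infty].\tag{3}$$
The minimum exists because chains form a nonempty compact set and relative entropy is lower semicontinuous.

The divergence in (3) is the evidence that a task is not a trap, obtained from a batch containing $g$ known traps. The factor $1-g/r$ is the share of the batch left for useful work. The taskmaster picks $g$ and the crowd picks the chain.

**Theorem 2.5.** *For every promise with $k(\mathcal P)<r$, we have $D(\mathcal P)>0$ and*
$$\lim_{\varepsilon\to0}\frac{L_{\rm ad}(\varepsilon)}{\log(1/\varepsilon)}=\frac1{D(\mathcal P)}.$$

A crowd can treat each of the $m$ tasks differently, but the theorem shows that two kinds of task already give the worst case. In one important example the constant has a simple limit.

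**Proposition 2.6.** *We have $\displaystyle\lim_{r\to\infty}D(\mathcal H_{\alpha,p})=\alpha(2p-1)\log\frac p{1-p}$.*

This is the information per answer available to an oracle that knows which workers are honest. With long batches, arbitrary sabotage therefore costs no more, to first order, than random spam that has been labeled as spam.

### 2.5 Connections to boosting and sequential testing

The weights (2) and their potential function come from boosting [FS], in its smooth [Se] and filtering [BS] forms. Boosting needs a weak learner for every distribution $\nu$ on tasks. Our observation is that one anonymous worker, graded on a sample from $\nu$, is such a learner. A further task drawn from $\nu$ is exchangeable with the exam, however the worker behaves. This exchangeability, which the taskmaster creates, replaces the homogeneity that [KOS] assume. The function $\operatorname{asinh}$ plays the role of Catoni's influence function [Ca]: it bounds an exponential moment by two ordinary moments.

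The scheme behind Theorem 2.5 first guesses the labels and then confirms them, as in sequential testing [Ch] and feedback coding [YI]. In those problems the law under a wrong guess is known. Here it is unknown and varies between tasks, so we sample it in each round from the wrong guesses that are closest to being confirmed.

### 2.6 Discussion

**Doing without verified labels.** Suppose each task, asked alone, is answered correctly with probability at least $(1+\mu)/2$ for some known $\mu>0$. The schemes of Theorems 2.1, 2.3 and 2.4 use a fixed number $n$ of verifications. Replace each by a majority of $\lceil2\mu^{-2}\log(n/\varepsilon)\rceil$ answers. By Hoeffding's inequality this adds at most $\varepsilon$ to the error, and it adds $o(1)$ to the budget as $m\to\infty$. As in [KOS], the budget then does not depend on $\mu$.

The lower bounds for $\mathcal P_q$ and $\mathcal C_q$ also survive in this setting when $\mu$ is small. Take any crowd in the class, let each worker negate all her answers with probability $1/2$, and replace a fraction $\mu$ of the workers by perfect ones. The new crowd is in the class and has accuracy $(1+\mu)/2$. A scheme of budget $L$ for it can be simulated on the old crowd with $\mu Lm$ expected verifications. All our lower bounds tolerate $\varepsilon m$ verifications, so they apply whenever $\mu L\le\varepsilon$.

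**Biased workers and richer answers.** Theorem 2.1 also holds for answers in the unit ball of $\mathbb R^d$. Read the square in (1) as a squared norm, and use the increment $\operatorname{asinh}(\lambda\langle A_i,S\rangle)$. The needed changes are noted after Lemma 3.3.

For example, take a Dawid–Skene worker whose answer has mean $b+st_i$, with bias $b$ and skill $s$. Encode her answers as $(1,0)$ and $(0,1)$. The weight $w=s(1-b,-1-b)/(2\sqrt{\mathbb Es^2})$ shows that the quality is at least $\mathbb Es^2/4$, whatever the biases are.

## 3 Proof of main results

In a given round, we write $\bar\omega=\frac1m\sum_i\omega_i$ and $\nu_i=\omega_i/(m\bar\omega)$. We let $I$ be an independent draw from $\nu$, and $\Delta_i$ the change in $t_ix_i$ during the round. Expectations within a round are conditional on all earlier rounds. Except in Section 3.5, $o(1)$ refers to $m\to\infty$, uniformly over crowds and histories.

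### 3.1 Proof of Theorem 2.1

**Lemma 3.1.** *Use the weights (2) with any rule for updating the scores. If $\bar\omega\,(e^c\,\mathbb Ee^{-\Delta_I}-1)\le\xi$ in every round, then the final error is at most*
$$\frac{\eta+\ell\xi}{\log(1+\eta e^{c\ell})}.$$

*Proof.* Let $\Phi_j=\frac1m\sum_i\log(1+\eta e^{cj-t_ix_i})$, evaluated after $j$ rounds. In one round the $i$-th logarithm changes by
$$\log\big(1+\omega_i(e^{c-\Delta_i}-1)\big)\le\omega_i(e^{c-\Delta_i}-1).$$
Hence $\mathbb E\Phi_\ell\le\Phi_0+\ell\xi\le\eta+\ell\xi$. Each task with $t_ix_i\le0$ contributes at least $\frac1m\log(1+\eta e^{c\ell})$ to $\Phi_\ell$. ∎

**Lemma 3.2.** *(a) Draw $N$ independent uniform tasks, and keep each draw $i$ with probability $\omega_i$. Given which draws are kept, the kept tasks are independent with law $\nu$. Moreover,*
$$\bar\omega\cdot\mathbb P(\text{fewer than }M\text{ are kept})\le M/(N+1).$$

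*(b) Split a set $U$ at random into groups of size $b\le r$, leaving out the remainder, and fix $i\in U$. There is a coupling under which, except with probability $r^2/|U|$, the task $i$ is in a group and its companions, listed in random order, equal $b-1$ independent uniform draws from $U$.*

*Proof.* The first claim in (a) is rejection sampling. For the second, sum over $j<M$ the identity
$$\bar\omega\,\mathbb P(\mathrm{Bin}(N,\bar\omega)=j)=\tfrac{j+1}{N+1}\,\mathbb P(\mathrm{Bin}(N+1,\bar\omega)=j+1).$$
In (b), task $i$ is left out with probability at most $(b-1)/|U|$. Otherwise its companions are uniform draws conditioned to be distinct from each other and from $i$. That condition fails with probability at most $\binom b2/|U|$. ∎

The next lemma is the only place where quality is used.

**Lemma 3.3.** *Let $I_0,\dots,I_g$ be independent draws from any law $\nu$ on tasks. Put them in a batch whose other tasks are chosen independently of them, and let $S=\sum_{a=1}^gZ_{I_a}$. With $\lambda$ and $c$ as in Theorem 2.1,*
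$$\mathbb E\exp\big(-Z_{I_0}\operatorname{asinh}(\lambda S)\big)\le1-c.$$

*Proof.* The law of the answers depends only on the batch as a set. So $Z_{I_0},\dots,Z_{I_g}$ are exchangeable. Let $\rho=\mathbb E[Z_{I_0}Z_{I_1}]$.

For a crowd in $\mathcal C_q$, we have $\rho=\mathbb E(\sum_i\nu_iZ_i)^2\ge q$. For a crowd that keeps $\mathcal P_q$, condition on the drawn tasks and apply (1) to the empirical law of $I_0,\dots,I_g$. Averaging gives $(1+g\rho)/(g+1)\ge q$. In both cases $\rho\ge q'$.

Since $e^{-\operatorname{asinh}y}=\sqrt{1+y^2}-y\le1-y+y^2/2$, the expectation in the lemma is at most
$$1-\lambda g\rho+\tfrac12\lambda^2\big(g+g(g-1)\rho\big).$$
This decreases in $\rho$, because $\lambda g\le1$. At $\rho=q'$ it equals $1-c$. ∎

For vector answers, take $\rho=\mathbb E\langle Z_{I_0},Z_{I_1}\rangle$. The same proof applies, using $\|Z_i\|\le1$ and $\langle Z_{I_0},S\rangle^2\le\|S\|^2$.

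We now apply Lemma 3.1. Note that $c\le1/2$. By Lemma 3.2(a), skipping contributes at most $(e^c-1)g/N\le1.3\,cg/N$ to $\xi$.

If the round is not skipped, the exam is an independent sample from $\nu$. Since $|\lambda S|\le1$, the variable $e^{-\Delta_I}$ lies in $[\sqrt2-1,\sqrt2+1]$. Lemmas 3.2(b) and 3.3 give $\mathbb Ee^{-\Delta_I}\le1-c+2r^2/m$. As $e^c(1-c)\le1$, we may take
$$\xi=1.3\,cg/N+3.3\,r^2/m.$$
The denominator in Lemma 3.1 is $\log2$, and the theorem follows. ∎

### 3.2 Proof of the upper bounds in Theorems 2.3 and 2.4

The adaptive bound in Theorem 2.4 is Corollary 2.2. In the non-adaptive schemes, every round has a uniformly random exam that is chosen and verified in advance. Once all answers are in, we process the rounds in order and perform the rejection sampling then.

We use Lemma 3.1 in the following form. Let $\eta=\varepsilon/6$, $c\le1/2$ and $\ell=\lceil2c^{-1}\log(1/\eta)\rceil$. Suppose that in every round
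$$\mathbb Ee^{-\Delta_I}\le1-c\,\mathbb I\{\bar\omega\ge\eta\}+o(1)/\bar\omega.\tag{4}$$
Then we may take $\xi=2c\eta+o(1)$. The denominator in Lemma 3.1 is at least $c\ell/2\ge1$. So the error is at most $5\eta+o(1)$, which is below $\varepsilon$ for large $m$.

**Consistent crowds.** Let each exam consist of $g=\lfloor r/2\rfloor$ independent uniform tasks, and form groups as before. When processing a round, keep each exam task $i$ with probability $\omega_i$. If $G\ge1$ are kept, grade the workers on those, using the value of $\lambda$ for exam size $G$. If $G=0$, leave the scores unchanged.

The gain in Lemma 3.3 for exam size $G$ is at least
$$\tfrac q4\min\{1,Gq\}\ge\tfrac q4\big(1-(1-q)^G\big).$$
Since $G\sim\mathrm{Bin}(g,\bar\omega)$, the expected gain is at least
$$\tfrac q4\big(1-(1-q\bar\omega)^g\big)\ge\tfrac q8\min\{1,gq\bar\omega\}.$$
Thus (4) holds with $c=\frac q8\min\{1,gq\eta\}$. The budget is at most $2\ell$, which is the bound in Theorem 2.4.

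**General promises.** Let $k=k(\mathcal P)<r$. The following lemma replaces Lemma 3.3.

**Lemma 3.4.** *There are $h:\{\pm1\}^{r-1}\to\mathbb R$ and $c_0\in(0,1/2]$ such that*
$$\mathbb E_P\exp\big(-Z_1h(Z_2,\dots,Z_r)\big)\le1-c_0$$
*for every $P\in\mathcal P$ that is invariant under permutations of the first $k+1$ coordinates.*

*Proof.* These laws form a compact convex set. Map each one linearly to the vector $\big(P(+1,z)-P(-1,z)\big)_{z\in\{\pm1\}^{r-1}}$. If this vector were zero, $P$ would be invariant under negating the first coordinate. By symmetry it would be invariant under negating each of the first $k+1$, contrary to the definition of $k$.

So the image can be strictly separated from zero. That is, some $h_0$ satisfies $\mathbb E_P[Z_1h_0(Z_2,\dots,Z_r)]\ge1$ for all these $P$. Take $h=sh_0$ with $s>0$ small, and use $e^{-y}\le1-y+y^2$ for $|y|\le1$. ∎

In each round, choose $r-1$ independent uniform exam tasks. Give each task $i$, together with this exam, to its own worker. When processing the round, apply the rejection step to the first $k$ exam tasks. If all $k$ are kept, add $A_i\,h(\text{the worker's correctness pattern on the exam})$ to $x_i$. Otherwise leave the scores unchanged.

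All $k$ are kept with probability $\bar\omega^k$. In that case they and $I$ are $k+1$ independent draws from $\nu$. Every atom of $\nu$ is at most $1/(m\bar\omega)$, so the batch has a repeated task with probability at most $r^2/(m\bar\omega)$. Given no repetition, the law of its correctness pattern lies in $\mathcal P$ by convexity, and is symmetric in the first $k+1$ coordinates. Lemma 3.4 now gives (4) with $c=c_0\eta^k$. The budget is at most $r\ell=O(\varepsilon^{-k}\log(1/\varepsilon))$, as claimed. ∎

We record an adaptive version for use in Section 3.3. Draw the first $k$ exam tasks from $\nu$ by Lemma 3.2(a), skipping the round if too few are kept. Take $c=c_0$ and $\eta=e^{-c\ell}$. Then Lemma 3.1 applies with $\xi=k/N+o(1)$. Choosing $N$ large proves the following.

**Lemma 3.5.** *If $k(\mathcal P)<r$, there is a constant $C$ with the following property. For every $\varepsilon\le1/2$ and all large $m$, an adaptive scheme reaches error $\varepsilon$ with at most $C\log(1/\varepsilon)$ answers per task and a number of verifications independent of $m$.*

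### 3.3 Proof of the upper bound in Theorem 2.5

Write $D=D(\mathcal P)$. Suppose first that $D=0$. Then some chain has $Q_0=\dots=Q_r$. Negating any set of coordinates of the exchangeable law $Q_0$ then gives a member of $\mathcal P$. Averaging over all sets puts the uniform law in $\mathcal P$, so $k=r$. Hence $D>0$ under our hypothesis. Fix $D'\in(0,D)$.

**A finite family of tests.** A *test* is a pair $(g,f)$ with $0\le g<r$ and $f:\{\pm1\}^r\to\mathbb R$. Its *slack* at a tuple of laws $Q=(Q_0,\dots,Q_r)$ is
$$\min\Big\{\big(1-\tfrac gr\big)\mathbb E_{Q_g}f-D',\ \ 1-\mathbb E_{Q_{g+1}}e^f\Big\}.$$
The variational formula $\mathrm{KL}(P\|P')=\sup\{\mathbb E_Pf:\mathbb E_{P'}e^f<1\}$ shows that every chain has a test of positive slack.

Slack is continuous in $Q$, and chains form a compact set. So there are a finite family $\mathcal F$ of tests and constants $\kappa,\beta>0$ with the following property. If each component of $Q$ is within total variation $\beta$ of the corresponding component of some chain, then a test in $\mathcal F$ has slack at least $3\kappa$ at $Q$. Let $B\ge1$ bound $|f|$ over $\mathcal F$. None of these objects depends on $\varepsilon$ or $m$.

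**The scheme.** Fix $0<\theta<\min\{1/2,\beta/(2r)\}$, and let $\Lambda=\log(1/\varepsilon)$.

*Phase 1.* Use Lemma 3.5 to obtain provisional labels $\tau$ with error $\theta^3$. The cost does not depend on $\varepsilon$. Let $W=\{i:\tau_i\ne t_i\}$. By Markov's inequality, $|W|\le\theta^2m$ with probability at least $1-\theta$.

*Phase 2.* Start new scores $x_i=0$, which now measure the evidence that $\tau_i$ is correct. A task is *confirmed* once $x_i\ge\Lambda$, and its score is then frozen. Let $U$ be the set of unconfirmed tasks, and put
$$\omega_i=e^{x_i-\Lambda}\,\mathbb I\{i\in W\cap U\}\le1.$$
Define $\bar\omega$ and $\nu$ from these weights. Let $Q_g$ be the actual law of $Y=(A_i\tau_i)$ on a list of $g$ draws from $\nu$ followed by $r-g$ uniform draws from $U$, all independent.

While $|U|>\theta m$, repeat the following round, with parameters $K$ and $N$.

1. Verify $N$ uniform tasks and keep each draw $i$ with probability $\omega_i$. If fewer than $M=(r+1)rK+r$ are kept, add $1$ to every score in $U$ and end the round. Call such a round *free*.
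2. Using the kept tasks, submit $K$ independent batches for each $g=0,\dots,r$, and form the empirical laws $\hat Q_g$. If no test in $\mathcal F$ has slack at least $2\kappa$ at $\hat Q$, *abort* Phase 2.
3. Otherwise choose such a test $(g,f)$, and take $g$ unused kept draws as the exam. Split $U$ at random into groups of size $r-g$, and submit each group with the exam. For each $i$ in a group, add $f(Y)$ to $x_i$. Here $Y$ lists the exam first, then $i$, then the companions of $i$ in random order.

*Phase 3.* Output $\tau_i$ for the confirmed tasks. Label the rest by Lemma 3.5 with error $\varepsilon$, padding them to a set of $\lceil\theta m\rceil$ tasks if there are fewer.

**One round of Phase 2.** Define
$$\Psi=\frac1m\sum_{i\in W}e^{x_i-\Lambda},\qquad X=\frac1m\sum_{i=1}^mx_i,\qquad d=\theta\min\{1,D'\}.$$
Let $\Gamma$ be the number of answers bought in the round, divided by $m$. We claim that for every $\zeta>0$, there are $K$ and $N$ such that, for large $m$ and every history,

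* (a) $\mathbb E\,\Delta\Psi\le\zeta$;
* (b) $\mathbb E\,\Delta X\ge D'\,\mathbb E\Gamma-\zeta$;
* (c) $\mathbb E\,\Delta X+\mathbb P(\text{abort})\ge d-\zeta$;
* (d) $\mathbb P(\text{abort})\le\zeta$, provided that $|W|\le\theta^2m$.

In a free round, $\Gamma=0$, $\Delta X\ge\theta$ and $\Delta\Psi=(e-1)\bar\omega$. By Lemma 3.2(a), free rounds contribute at most $2M/N$ to $\mathbb E\Delta\Psi$. In an aborted round, the scores do not move and $\Gamma=o(1)$.

Call $\hat Q$ *accurate* if each test in $\mathcal F$ has slacks at $\hat Q$ and at $Q$ that differ by at most $\kappa$. By Hoeffding's inequality, the probability of an inaccurate estimate tends to zero as $K\to\infty$, uniformly in $Q$. We always have $|\Delta\Psi|\le e^B$, $|\Delta X|\le B$ and $\Gamma\le r+o(1)$. So inaccurate estimates contribute as little as we like to (a)–(c).

Now suppose $\hat Q$ is accurate and step 3 is reached. The chosen test has positive slack at $Q$, and the exam is independent of its choice. By Lemma 3.2(b), the pattern used for a task drawn from $\nu$ has law $Q_{g+1}$, up to $o(1)$ in total variation. The pattern used for a uniform task of $U$ likewise has law $Q_g$. Therefore
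$$\mathbb E\Delta\Psi=\bar\omega\,\big(\mathbb E_{Q_{g+1}}e^f-1\big)+o(1)\le o(1),$$
$$\mathbb E\Delta X=\frac{|U|}m\,\mathbb E_{Q_g}f+o(1)\ge D'\,\frac{|U|}m\,\frac r{r-g}-o(1).$$
The last expression is at least $D'\Gamma-o(1)$, and also at least $d-o(1)$. Choosing $K$, then $N$, then $m$ large proves (a)–(c).

For (d), if $\bar\omega\le m^{-1/2}$ then the round is free with probability $1-o(1)$. Otherwise every atom of $\nu$ is at most $m^{-1/2}$. Modify each $Q_g$ in two steps. First draw the last $r-g$ tasks from $U\setminus W$ instead of $U$. This changes the law by at most $r\theta\le\beta/2$. Then condition on all $r$ tasks being distinct, which changes it by $o(1)$.

After these changes, exactly the first $g$ tasks are traps. The promise and convexity then make the modified tuple a chain. So some test has slack at least $3\kappa$ at $Q$, and the round can abort only if $\hat Q$ is inaccurate. This proves (d).

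**Summing over rounds.** Put $R_0=2(\Lambda+B+1)/d$ and $\zeta=\min\{d/2,\ \varepsilon/R_0,\ \theta/R_0\}$. The variable $X$ starts at $0$ and never exceeds $\Lambda+B$, and there is at most one abort. We sum each inequality over the first $j$ rounds and let $j\to\infty$.

* By (c), the expected number of rounds is at most $R_0$. In particular, the expected number of verifications is bounded.
* By (b), the budget of Phase 2 is at most $(\Lambda+B+1)/D'$.
* By (a), the final value of $\Psi$ has mean at most $e^{-\Lambda}+\varepsilon=2\varepsilon$. Each wrongly confirmed task contributes at least $1/m$ to $\Psi$.
* By (d), the probability of an abort is at most $2\theta$. So the budget of Phase 3 is at most $(3\theta+o(1))C\Lambda$.

The total error is at most $3\varepsilon$. Hence
$$\limsup_{\varepsilon\to0}\frac{L_{\rm ad}(\varepsilon)}{\log(1/\varepsilon)}\le\frac1{D'}+3C\theta.$$
Let $\theta\to0$ and then $D'\uparrow D$. ∎

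### 3.4 Proof of the lower bounds

Consider a scheme with budget $L$, error at most $\varepsilon\le1/100$, and at most $\varepsilon m$ expected verifications. Draw $t$ uniformly. Independently, put each task in a set $H$ of traps with probability $\delta$. Set $\tau_i=-t_i$ on $H$ and $\tau_i=t_i$ elsewhere, so that $\tau$ is uniform and independent of $H$. In each argument the crowd is determined by $(t,H)$.

**Theorem 2.3.** If $k=r$, the crowd may answer uniformly at random. The error is then at least $(1-\varepsilon)/2>\varepsilon$, whatever the budget.

Let $1\le k<r$, and take $P\in\mathcal P$ whose first $k$ coordinates are noise. On each batch the crowd lists the traps first, and uses the first $|T|$ coordinates of a sample from $P$ as its correctness pattern.

Let $G_i$ be the event that $i$ is a trap and every batch containing $i$ has at most $k$ traps. The batches of a non-adaptive scheme are independent of $(t,H)$. So a union bound gives
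$$\frac1m\sum_i\mathbb P(G_i)\ge\delta\Big(1-L\tbinom{r-1}k\delta^k\Big).$$
On $G_i$ the answers are independent of $t_i$. Thus $\mathbb P(\hat t_i\ne t_i)\ge\frac12\big(\mathbb P(G_i)-\mathbb P(i\text{ is verified})\big)$, and the average of $\mathbb P(G_i)$ is at most $3\varepsilon$. Taking $\delta=6\varepsilon$ gives the bound. ∎

The remaining bounds use a change of measure. For a batch $T\ni i$, let $R^0_{i,T}$ and $R^1_{i,T}$ be the laws of its answers when $i\notin H$ and when $i\in H$, with $\tau$ and $H\setminus\{i\}$ held fixed. Summing over the submitted batches, define
$$K^0=\frac1m\sum_i\mathbb E\Big[\sum_{T\ni i}\mathrm{KL}(R^0_{i,T}\|R^1_{i,T})\,\Big|\,i\notin H\Big],$$
$$K^1=\frac1m\sum_i\mathbb E\Big[\sum_{T\ni i}\mathrm{KL}(R^1_{i,T}\|R^0_{i,T})\,\Big|\,i\in H\Big].$$

**Lemma 3.6.** *For any scheme as above, adaptive or not, and $\varepsilon\le\delta\le1/2$,*
$$K^0\ge(1-4\varepsilon)\log\frac\delta\varepsilon-\log2,\qquad K^1\ge\Big(1-\frac\varepsilon\delta\Big)\log\frac1{4\varepsilon}-\log2.$$

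*Proof.* Fix $i$. Record $\tau$, the set $H\setminus\{i\}$, and the run of the scheme, stopped if it asks to verify $i$. Let $\mathbb P_i^0$ and $\mathbb P_i^1$ be the laws of this record given $i\notin H$ and given $i\in H$. The pair $(\tau,H\setminus\{i\})$ has the same law in both cases and determines the results of all other verifications. By the chain rule, the two divergences between $\mathbb P^0_i$ and $\mathbb P^1_i$ are at most the corresponding expectations in $K^0$ and $K^1$.

Let $E_i$ be the event that $i$ is never verified and $\hat t_i=\tau_i$. On average over $i$, we have $\mathbb P_i^0(E_i^c)\le2\varepsilon/(1-\delta)\le4\varepsilon$ and $\mathbb P^1_i(E_i)\le\varepsilon/\delta$. The lemma follows from data processing, joint convexity, and $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\ge a\log(1/b)-\log2$. ∎

**Theorem 2.5.** We may assume $D<\infty$. Take a chain attaining (3). On a batch $T$ with $g$ traps, the crowd lists the traps first and takes $(A_i\tau_i)_{i\in T}$ to be the first $|T|$ coordinates of a sample from $Q_g$. This keeps the promise.

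By the symmetries of a chain, any non-trap $i\in T$ may be listed in position $g+1$. Hence $\mathrm{KL}(R^0_{i,T}\|R^1_{i,T})\le\mathrm{KL}(Q_g\|Q_{g+1})$. The number of non-traps in $T$ is $|T|-g\le|T|(1-g/r)$, so their divergences sum to at most $|T|D$. Therefore $(1-\delta)K^0\le DL$.

For fixed $\delta$, Lemma 3.6 gives $\liminf_{\varepsilon\to0}L_{\rm ad}(\varepsilon)/\log(1/\varepsilon)\ge(1-\delta)/D$. Let $\delta\to0$. ∎

**Theorem 2.4.** We use two consistent crowds. In both, a worker has a hidden fair sign $u$ and answers independently given $u$. For $i\in T$, let $\hat u$ be the posterior mean of $u$ given her answers on $T\setminus\{i\}$. Those answers have the same law under $R^0_{i,T}$ and $R^1_{i,T}$.

We need two standard facts. The divergence of a sign with mean $x$ from a sign with mean $y$ is at most $(x-y)^2/(1-y^2)$. Also, by Pinsker's inequality and conditional independence,
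$$\mathbb E\hat u^2\le2\sum_{i'\in T\setminus\{i\}}I(u;Z_{i'}),$$
where $I(\cdot\,;\cdot)$ is mutual information.

*First crowd.* Let $\mathbb E[Z_i\mid u]=u\sqrt q$ for every task. This crowd is in $\mathcal C_q$, with weight $w=u$. Given the other answers, $A_i\tau_i$ has mean $\hat u\sqrt q$ under $R^0_{i,T}$ and $-\hat u\sqrt q$ under $R^1_{i,T}$. Since $I(u;Z_{i'})\le q$, each divergence is at most $5q\,\mathbb E\hat u^2\le5q\min\{1,2rq\}$.

With $\delta=1/2$ we get $K^0\le10Lq\min\{1,2rq\}$, while Lemma 3.6 gives $K^0\ge\frac12\log(1/\varepsilon)$. This proves the adaptive bound, and also the term $1/q$ of the non-adaptive one.

*Second crowd.* Put $a=\sqrt{2q}$, and let
$$\mathbb E[Z_i\mid u]=a\quad(i\notin H),\qquad\mathbb E[Z_i\mid u]=2au-a\quad(i\in H).$$
The weight $w=(1+u)/\sqrt2$ has margin $\sqrt q$ on every task, so the crowd is in $\mathcal C_q$. Given the other answers, $A_i\tau_i$ has mean $a$ under $R^0_{i,T}$ and $a-2a\hat u$ under $R^1_{i,T}$.

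Only traps carry information about $u$, and each carries at most $5a^2$. So if $T$ contains $h$ traps other than $i$, then
$$\mathrm{KL}(R^1_{i,T}\|R^0_{i,T})\le5a^2\,\mathbb E\hat u^2\le50a^4h=200q^2h.$$
For a non-adaptive scheme the batches are independent of $H$, so $K^1\le200q^2r\delta L$. Take $\delta=2\varepsilon$. Lemma 3.6 gives $K^1\ge\frac12\log\frac1{16\varepsilon}\ge\frac16\log\frac1\varepsilon$. Hence $L\ge\log(1/\varepsilon)/(2400\,\varepsilon rq^2)$. ∎

### 3.5 Proof of Proposition 2.6

Put $s=2p-1$ and $b=\log\frac p{1-p}$. For the chain in which dishonest workers answer uniformly, joint convexity gives $\mathrm{KL}(Q_g\|Q_{g+1})\le\alpha sb$ for all $g$. So $D\le\alpha sb$.

For the converse, take any chain, let $g=\lfloor\sqrt r\rfloor$, and fix $0<\gamma<s$. Here $o(1)$ refers to $r\to\infty$, uniformly over chains. Let $u$ be the average of $Y_1,\dots,Y_g$, and let $v$ be the average of $Y_{g+2},\dots,Y_r$. Define
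$$\chi=\Big(1-\frac{|u+s|+|v-s|}\gamma\Big)_+,\qquad f=b\,\chi\,Y_{g+1}.$$

Under $Q_g$, swapping coordinate $g+1$ with a later one preserves the law and changes $\chi$ by $o(1)$. Thus $\mathbb E[\chi Y_{g+1}]=\mathbb E[\chi v]+o(1)$. The law of large numbers for honest workers gives $\mathbb E\chi\ge\alpha-o(1)$. So $\mathbb E_{Q_g}f\ge\alpha b(s-\gamma)-o(1)$.

Under $Q_{g+1}$, swapping with an earlier coordinate gives $\mathbb E[\chi(Y_{g+1}+s)]=\mathbb E[\chi(u+s)]+o(1)\le\gamma+o(1)$. By convexity,
$$e^f\le1+\chi\,(e^{bY_{g+1}}-1)=1+\chi\,(Y_{g+1}+s)\sinh b.$$
Therefore
$$\mathrm{KL}(Q_g\|Q_{g+1})\ge\mathbb E_{Q_g}f-\log\mathbb E_{Q_{g+1}}e^f\ge\alpha b(s-\gamma)-\gamma\sinh b-o(1).$$
Let $r\to\infty$ and then $\gamma\to0$. ∎

## 4 Conclusion

The logarithmic budget of [KOS] does not depend on their worker model. It is achievable under every convex promise that excludes pure noise, without tracking any worker. The sufficiency of non-adaptive allocation does depend on the model, and it fails as soon as one answer in a batch can be pure noise. Several questions remain.

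*1. Crowds that learn.* Our workers may know the algorithm and coordinate in advance, but the crowd does not change during the run. Workers who share the batches they have seen could recognize the exam, and the upper bounds do not cover this.

*2. Overhead.* Theorem 2.1 has polynomial overhead. For a general promise, the number of verifications and the required number of tasks in Theorem 2.5 may be exponential in $r$ or larger.

*3. The logarithmic gap.* Theorem 2.3 determines the exponent of $1/\varepsilon$ but leaves a factor $\log(1/\varepsilon)$. We do not know for which promises this factor is needed.

*4. Easy tasks.* Our budgets are governed by the hardest tasks that the promise allows. In the model of [KO], the adaptive budget depends on an average difficulty instead. It would be useful to have a version of (3) that gives the exact saving from easy tasks in an arbitrary crowd.
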